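\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\unit}{\mathrm{unit}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\eps}{\epsilon}
\renewcommand{\hat}{\widehat}

\title{Selection of Beneficiaries from Cluster-Randomized Trials:\\ What Dependence Reveals and How Many Clusters It Takes}
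\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a cluster-randomized trial, one may wish to name the control individuals who would have benefited from treatment, with control of the false discovery rate (FDR). Existing conformal procedures treat dependence within clusters as an obstacle. We show that it carries information about who benefits. For i.i.d.\ clusters of bounded size, and at every FDR level except possibly one, we determine the \emph{capacity}: the largest selection rate that a distribution-free procedure can reach with probability tending to one. It is given by a transport game between whole clusters.

Our other power results concern clusters of equal size with exchangeable members and no covariates. In this setting, all beneficiaries can be selectable even though the two arms have the same unit-level distribution, so that subsampling and hierarchical conformal e-values select a vanishing fraction. We introduce \emph{placebo-corrected matching}, a randomized polynomial-time procedure with finite-sample FDR control. For levels up to $1/4$ and under a margin condition, we prove that capacity can be approached uniformly over a class of treated outcome vectors if and only if its antichains in the stochastic order have bounded size at every scale. Our procedure then approaches capacity without knowing the class. For outcomes with $L$ levels and $K$ sufficiently large clusters per arm, the minimax shortfall is $K^{-1/\max(2,L-1)}$ up to logarithms. For unrestricted real outcomes it does not tend to zero, already with two individuals per cluster.
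\end{abstract}

\section{Introduction}

Randomized experiments are usually summarized by an average effect, but many of the decisions that follow them concern individuals. After a trial of a health program, for example, one may want to offer the program to those members of the control arm who would have done better with it. A natural requirement is that the selected set contain, on average, at most a proportion $\alpha$ of individuals who would not have benefited. This is control of the false discovery rate \citep{bh}.

No individual is observed under both conditions, yet such selection is possible. If low outcomes are common under control and rare under treatment, then most control individuals with a low outcome must be beneficiaries. This reasoning underlies the bounds of \citet{makarov}, which are sharp when only the two marginal distributions are known. Conformal selection \citep{jc} provides a way to turn it into a finite-sample guarantee.

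\subsection{Selection in cluster-randomized trials}

Many trials randomize groups, such as clinics or schools, and outcomes within a group are dependent. \citet{lr} posed the problem of selecting beneficiaries in such trials and gave two procedures with FDR control. One draws a single outcome from each treated group, and the other averages within each treated group. Both compare a control outcome with the unit-level distribution of treated outcomes.

This leaves open how many beneficiaries a cluster-randomized trial can reveal. One might expect that the best possible result is to match the power available with independent individuals. We show that one can do much better. The trial identifies the law of the whole outcome vector of a group in each arm, and the missing outcomes must be compatible with both laws. This constraint can force individuals to benefit even when the unit-level distributions show no effect.

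\subsection{Our contributions}

\begin{itemize}
\item \emph{The capacity of a trial.} For i.i.d.\ groups of bounded size, with arbitrary covariates and within-group dependence, we find the largest selection rate that a valid procedure can reach with probability tending to one. At most one level $\alpha$ is excepted (Theorem~\ref{thm:capacity}).

\item \emph{The value of dependence.} For exchangeable groups of equal size without covariates, we bound the power of both procedures of \citet{lr} by a unit-level limit (Proposition~\ref{prop:unit}). We then determine how far the capacity can exceed this limit in large groups. There is a strict gain in the Gaussian random-intercept model with equal marginals and large groups whenever treatment changes the intraclass correlation (Theorem~\ref{thm:gain}).

\item \emph{A matching procedure.} We match control groups to treated groups in the least favorable way, and correct the result by a placebo matching within the treated arm. FDR control holds in finite samples and needs only exchangeability between groups (Theorem~\ref{thm:match}).

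\item \emph{The number of groups needed.} In the setting of the second item, with $\alpha\le1/4$ and a margin condition, the shortfall from capacity is governed by the size $\omega(\eps)$ of the largest $\eps$-antichain of possible treated outcome vectors. Up to logarithms, $\omega(\eps)/\eps^2$ groups per arm suffice for a shortfall of order $\eps$, and $\omega(\eps)$ treated groups are necessary. The constants do not depend on the group size (Theorem~\ref{thm:width}). For ordinal outcomes and large groups we obtain the exact minimax exponent (Corollary~\ref{cor:ordinal}).
\end{itemize}

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:warm} explains what unit-level calibration misses. Section~\ref{sec:main} states the main results. Extensions and limitations follow in Sections~\ref{sec:ext} and~\ref{sec:disc}, and the proofs are in the Appendix.

\subsection{Notations}

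Let $[N]=\{1,\dots,N\}$. For a vector or array $\phi$ of weights, $|\phi|$ is the \emph{average} of its entries. For a finite set, $|\cdot|$ is its size. The empirical distribution function of $y\in\R^N$ is $F_y(t)=N^{-1}\sum_i\One{y_i\le t}$. We write $x_+=\max(x,0)$, and $\Phi$ is the standard normal distribution function.

\section{Problem setup}\label{sec:setup}

There are $K$ treated groups, indexed by $k\le K$, and $M$ control groups, indexed by $K+j$ with $j\in[M]$. Group $k$ has baseline information $W_k$ in a standard Borel space. This includes all its covariates and its size $N_k\le N$. Its potential outcomes are $Y_k(0),Y_k(1)\in\R^N$, with coordinates beyond $N_k$ set to zero. Put $Z_k(a)=(W_k,Y_k(a))$. We observe $Z_k(1)$ for treated groups and $Z_k(0)$ for control groups. Throughout,
\[
n=\min(M,\lfloor K/2\rfloor)\ge2,\qquad \lambda_n=\sqrt{(\log n)/n}.
\]
Note that $\lambda_n\ge1/n$. As in \citet[Appendix B.3]{lr}, the null events are
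\[
H_{j,i}:\ Y_{K+j,i}(1)\le Y_{K+j,i}(0),\qquad j\in[M],\ i\in[N_{K+j}].
\]
A procedure, possibly randomized, returns a set $\cR$ of pairs $(j,i)$. Its FDP is the proportion of nulls in $\cR$, taken to be zero if $\cR$ is empty, and $\FDR=\E[\FDP]$. Its \emph{selection rate} is $\hat q=|\cR|/(MN)$.

\begin{assumption}[Exchangeable groups]\label{a:exch}
The triples $(W_k,Y_k(0),Y_k(1))$, $k\in[K+M]$, are exchangeable.
\end{assumption}

This is all that our FDR guarantee needs. It holds for any fixed population under complete randomization of groups, once the groups in each arm are listed in random order. For power we use the following conditions.

\begin{assumption}[Independent groups]\label{a:iid}
The triples are i.i.d. The law of $Z_k(a)$ is denoted by $\mu_a$.
\end{assumption}

\begin{assumption}[Symmetric groups]\label{a:sym}
$W_k$ is constant, $N_k=N$, and $\mu_0,\mu_1$ are permutation-invariant laws on $\R^N$. Their one-dimensional distribution functions are denoted by $F_0,F_1$.
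\end{assumption}

A procedure is \emph{valid} if $\FDR\le\alpha$ for every law satisfying Assumption~\ref{a:iid}. Under Assumption~\ref{a:sym}, the joint laws in our negative results can all be taken invariant under permutations of the individuals of a group. Those results therefore also cover procedures that are valid only under the hierarchical exchangeability of \citet{lr}.

\subsection{The selection game}

Let $\Pi$ be the set of laws of $(W,Y(0),Y(1))$ under which $Z(a)\sim\mu_a$ for $a=0,1$. The data cannot distinguish between the members of $\Pi$. A \emph{rule} is a measurable map $\phi$ from a control observation to a vector in $[0,1]^N$ of selection probabilities, vanishing beyond the group size. Its rate is $\E|\phi(Z(0))|$, and its benefit under $\pi\in\Pi$ is
\[
b(\phi,\pi)=\E_\pi\Big[\frac1N\sum_{i=1}^N\phi_i(Z(0))\One{Y_i(1)>Y_i(0)}\Big].
\]
For $0\le q\le\bar q=\E N_1/N$, let $B_\pi(q)$ be the largest benefit of a rule of rate $q$. Define
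\begin{equation}\label{eq:game}
B(q)=\min_{\pi\in\Pi}B_\pi(q),\qquad
q^*=\max\{q:B(q)\ge(1-\alpha)q\},\qquad
\gamma=\max_q\{B(q)-(1-\alpha)q\}.
\end{equation}
Lemma~\ref{lem:minimax} shows that the minimum is attained and that $B$ is concave and continuous, with $B(0)=0$. We call $q^*$ the \emph{capacity} and $\gamma$ the \emph{margin}. By concavity, $q^*>0$ implies $\gamma>0$ unless $\alpha=1-B'(0)$.

\subsection{Related work}

The closest work is \citet{lr}, which combines conformal selection \citep{jc} with the e-BH procedure \citep{wr}. For individually randomized experiments, \citet{duan} identify positive effects with finite-sample FDR control. Recent variants use external data \citep{liu} or operate online \citep{gu}. Conformal inference for individual effects is developed by \citet{lc} and \citet{jrc}, and for cluster-randomized trials by \citet{wly}.

Bounds on the distribution of effects go back to \citet{makarov}; see \citet{fp}, the subgroup bounds of \citet{kc}, and the randomization tests of \citet{caughey}. The formulation of such bounds as transport problems is well established \citep{jls,gh}, and for $N=1$ our game is a calculation of this kind. Our subject is what changes when $N\ge2$. In information theory it is classical that the cost per coordinate of coupling two processes can exceed the cost of coupling their marginals \citep{gns}. The nearest causal precedent we know is \citet{ac}, who use the structure of outcome matrices to bound the distribution of effects in network experiments.

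Several of our tools are borrowed. Centering an empirical transport cost by a within-sample cost is an idea of \citet{ps}. Our width is a relative of the scale-sensitive dimensions of \citet{alon}. Our lower bounds use moment matching with Chebyshev polynomials, in the spirit of \citet{wy}. The ordinal exponents parallel those for empirical Wasserstein distances \citep{dudley,nwr}.

\section{Warm-up}\label{sec:warm}

Assumptions~\ref{a:iid} and~\ref{a:sym} are in force in this section.

\subsection{Review of unit-level calibration}

With a monotone score, both procedures of \citet{lr} assign to control group $j$ a data-dependent lower half-line $I_j$. Their e-values satisfy
\begin{equation}\label{eq:lr}
e_{j,i}\le\frac{(K+1)\One{Y_{K+j,i}(0)\in I_j}}{1+K\hat F_1(I_j)}.
\end{equation}
Here $\hat F_1$ is the empirical law of one outcome drawn from each treated group (subsampling e-values) or of all treated outcomes (hierarchical e-values). The e-BH procedure selects only pairs with $e_{j,i}\ge1/(\alpha\hat q)$. Define
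\[
B_\unit(q)=\min_{0\le\theta\le1}\{(1-\theta)q+A(\theta)\},\qquad A(\theta)=\sup_t\{\theta F_0(t)-F_1(t)\},
\]
and let $q_\unit$ be defined from $B_\unit$ as $q^*$ is from $B$.

\begin{proposition}\label{prop:unit}
Fix $\mu_0,\mu_1$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] The e-BH procedure applied to e-values satisfying~\eqref{eq:lr} has $\hat q\le q_\unit+o_P(1)$.
\item[(b)] Every valid procedure that sees only one randomly drawn outcome from each treated group has $\limsup\PP(\hat q\ge q)<1$ for all $q\in(q_\unit,1]$.
\end{enumerate}
\end{proposition}

\subsection{Failure of unit-level calibration}

Take binary outcomes, $N=20$ and $\alpha=0.1$. Under control, every group contains exactly one zero. Under treatment, a group consists entirely of zeros with probability $1/20$, and entirely of ones otherwise. Then $F_0=F_1$, so $q_\unit=0$.

Now select the individual with outcome zero in each control group. This individual benefits unless the whole group would have failed under treatment. For \emph{every} $\pi\in\Pi$, the selected set contains all beneficiaries and has FDR $0.05$. The unit-level analysis guards against the possibility that $Y(1)=Y(0)$, which the group structure has already ruled out.

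\subsection{Intuition behind our proposal}

The treated groups are a sample of what the control groups might have looked like under treatment. To assess a proposed selection, we can match control groups to treated groups, and individuals within matched groups, so that as few selected individuals benefit as possible.

This count is too optimistic, because two samples from the same law do not match perfectly either. A triangle inequality bounds the error by the cost of matching the missing treated vectors to the observed ones. That cost is unknown, but it can be estimated by matching one half of the treated arm to the other.

\section{Main results}\label{sec:main}

\subsection{The capacity}

\begin{theorem}\label{thm:capacity}
Suppose Assumption~\ref{a:iid} holds.
\begin{enumerate}
\item[(a)] For $q\in(q^*,\bar q]$, every valid procedure satisfies
\[
\PP(\hat q\ge q)\le\frac{\alpha q+M^{-1/2}}{q-B(q)}.
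\]
The limit of the right side as $M\to\infty$ is less than one.
\item[(b)] There is a procedure, not depending on $\mu_0$ or $\mu_1$, that has $\FDR\le\alpha$ under Assumption~\ref{a:exch} and satisfies $\hat q\ge q^*-o_P(1)$ as $n\to\infty$, for every fixed pair $(\mu_0,\mu_1)$ with $\gamma>0$.
\end{enumerate}
\end{theorem}

The probability in (a) need not vanish, since selecting everyone with probability $\alpha$ is valid. Asking for probability tending to one excludes such gambles.

To compare $B$ with the unit-level limit, let $B_\ind(q)=\E\min\{q,F_0(V-)\}$, where $V\sim F_1$. This is the benefit available to an oracle who knows that the two potential outcome vectors are independent.

\begin{theorem}\label{thm:gain}
Suppose Assumptions~\ref{a:iid} and~\ref{a:sym} hold.
\begin{enumerate}
\item[(a)] We have $B_\unit\le B\le B_\ind$. For every $F_0$, $F_1$ and $N$, some pair $(\mu_0,\mu_1)$ with these marginals has $B\ge B_\ind-2/\sqrt N$.
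\item[(b)] Let $\mu_a$ be the law of $(a\delta+\sqrt{\rho_a}\,G+\sqrt{1-\rho_a}\,\xi_i)_{i\in[N]}$, where $G,\xi_1,\dots,\xi_N$ are independent standard normals, $\delta\in\R$, and $\rho_0\ne\rho_1$ lie in $[0,1)$. For every $\alpha\in(0,1)$, we have $\gamma>0$ for all sufficiently large $N$. In contrast, $q_\unit=0$ if $\delta\le0$.
\item[(c)] For binary outcomes, let $U_a$ be the proportion of zeros in a group under arm $a$, and suppose the means satisfy $0<u_1<u_0$. For $q\in(0,u_0)$, we have $B(q)=B_\unit(q)$ if and only if $U_0$ and $U_1$ can be coupled so that $U_1\le U_0$ and $\E[U_1\mid U_0]=(u_1/u_0)U_0$. In particular, $B(q)>B_\unit(q)$ if $U_1$ has a smaller coefficient of variation than $U_0$.
\end{enumerate}
\end{theorem}

By (a), observable dependence in large groups can be worth as much as the untestable assumption of independent potential outcomes, and it is never worth more. By (b), it can reveal beneficiaries of a treatment that is harmful on average.

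\subsection{Selection by placebo-corrected matching}

Write $z=(w,y)$, and let $\phi\in[0,1]^N$. A \emph{matching cost} is a pair of measurable functions $c(\phi,z,z')\in[0,|\phi|]$ and $d(z,z')\in[0,1]$, with $c$ continuous in $\phi$, such that
\begin{equation}\label{eq:cost}
c(\phi,(w,y),(w,y'))\le\frac1N\sum_i\phi_i\One{y_i'>y_i},\qquad
c(\phi,z,z'')\le c(\phi,z,z')+d(z',z'').
\end{equation}
Our main example is the \emph{permutation cost}
\begin{equation}\label{eq:perm}
c(\phi,y,y')=\min_\sigma\frac1N\sum_i\phi_i\One{y'_{\sigma(i)}>y_i},\qquad
d(y,y')=c(\mathbf 1,y,y')=\sup_t\{F_y(t)-F_{y'}(t)\},
\end{equation}
where $\sigma$ ranges over the permutations of $[N]$. In the last identity, ``$\ge$'' follows by counting outcomes at most $t$. Conversely, if the supremum is $r/N$, then the order statistics satisfy $y'_{(i-r)}\le y_{(i)}$ for $i>r$, which gives ``$\le$''. Composing permutations proves the second inequality in~\eqref{eq:cost}, and hence also the triangle inequality for $d$. A second cost, which uses the covariates, appears in the proof of Theorem~\ref{thm:capacity}(b).

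For an array $\phi=(\phi_j)_{j\in[M]}$ of weights in $[0,1]$, vanishing beyond the group sizes, and for sets $I,J$ of groups, let
\[
\hat T(\phi)=\min_\Gamma\sum_{j\in[M],\,k\in[K]}\Gamma_{jk}\,c(\phi_j,Z_{K+j}(0),Z_k(1)),\qquad
D(I,J)=\min_\Gamma\sum_{k\in I,\,l\in J}\Gamma_{kl}\,d(Z_k(1),Z_l(1)).
\]
In each case $\Gamma$ ranges over the couplings of the uniform laws on the two index sets. The \emph{placebo cost} is the observable quantity $\hat D=D([n],[2n]\setminus[n])$. We write $\Delta_n=\E\hat D$.

\begin{algorithm}[h]
\caption{Selection by placebo-corrected matching}\label{alg}
\KwIn{Treated and control observations, a matching cost, a level $\alpha$.}
{\bf Step 1:} Compute $\hat D$.

{\bf Step 2:} Maximize $|\phi|$ subject to $\hat T(\phi)\ge(1-\alpha)|\phi|+\hat D+5\lambda_n$. If no $\phi$ is feasible, return $\varnothing$.

{\bf Step 3:} Put $r=\lfloor MN|\phi|\rfloor$. Draw a set $\cR$ of exactly $r$ pairs with inclusion probabilities $r\phi_{j,i}/(MN|\phi|)$, for instance by systematic sampling \citep{madow}.

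\KwOut{The selection set $\cR$.}
\end{algorithm}

For the permutation cost, replacing the transport problem and the assignment problems by their duals turns Step 2 into a linear program with $O(MKN^2)$ variables and constraints.

\begin{theorem}\label{thm:match}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:exch}, for any matching cost, with probability at least $1-1/n$,
\begin{equation}\label{eq:simul}
\hat b(\phi):=\frac1{MN}\sum_{j,i}\phi_{j,i}\One{Y_{K+j,i}(1)>Y_{K+j,i}(0)}\ \ge\ \hat T(\phi)-\hat D-4\lambda_n
\end{equation}
simultaneously for all $\phi$. Algorithm~\ref{alg} has $\FDR\le\alpha$.
\item[(b)] Under Assumptions~\ref{a:iid} and~\ref{a:sym}, if $\gamma>0$, then Algorithm~\ref{alg} with the permutation cost satisfies
\[
\E(q^*-\hat q)_+\le(\Delta_n+14\lambda_n)/\gamma.
\]
\end{enumerate}
\end{theorem}

\subsection{The number of groups needed}

We next ask when the placebo cost is small, and whether another procedure could avoid paying it. Let $\cS\subseteq\R^N$ be a nonempty permutation-invariant Borel set of possible treated outcome vectors. An \emph{$\eps$-antichain} is a subset of $\cS$ in which $d(y,y')\ge\eps$ for every ordered pair of distinct members, with $d$ as in~\eqref{eq:perm}. Thus any two of its distribution functions cross by at least $\eps$ in both directions. The \emph{width} $\omega(\eps)\in[1,\infty]$ is the supremum of the sizes of $\eps$-antichains.

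For a class $\cP$ of pairs satisfying Assumption~\ref{a:sym}, define the minimax shortfall
\[
\Reg(\cP)=\inf_{\text{valid procedures}}\ \sup_{(\mu_0,\mu_1)\in\cP:\ \gamma\ge\alpha/3}\E(q^*-\hat q)_+.
\]
The procedures may be designed for $\cP$. Let $\cP(\cS)$ consist of the pairs with $\mu_1(\cS)=1$, the control law being unrestricted.

\begin{theorem}\label{thm:width}
Suppose Assumptions~\ref{a:iid} and~\ref{a:sym} hold, $\alpha\le1/4$ and $\eps\in(0,1]$. There are universal constants $c_0,C_0>0$, and a constant $K_0$ depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] If $\mu_1(\cS)=1$, the permutation cost satisfies
\begin{equation}\label{eq:chain}
\Delta_n\le C_0\Big(\eps+\lambda_n\int_\eps^1\sqrt{\omega(u)/u}\,du\Big).
\end{equation}
Moreover, $\Reg(\cP(\cS))\le(C_0/\alpha)\big(\eps+\lambda_n\sqrt{\omega(\eps)}\big)$. Algorithm~\ref{alg} achieves this bound without knowing $\cS$ or $\eps$.
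\item[(b)] If $K\ge K_0$, $\eps\ge1/K$ and $\omega(\eps)\ge2K$, then $\Reg(\cP(\cS))\ge c_0\alpha\eps/\log^2K$ for every $M$.
\item[(c)] If $\omega(\eps)\ge2S$ for an integer $S\ge1$, then $\Reg(\cP(\cS))\ge\alpha\eps/12-K^2/(2S)-e^{-S/8}$.
\end{enumerate}
Consequently, over any family of sets $\cS$, possibly with different group sizes, the minimax shortfall tends to zero uniformly as $n\to\infty$ if and only if $\omega(\eps)$ is bounded over the family for every $\eps>0$.
\end{theorem}

Let $\cP_L$ be the class in which the outcomes of both arms take values in $[L]$, where $L\ge2$.

\begin{corollary}\label{cor:ordinal}
Under the conditions of Theorem~\ref{thm:width}, the following hold.
\begin{enumerate}
\item[(a)] For $N=1$, $\Reg(\cP(\R))\le C_0\lambda_n/\alpha$. For $N\ge2$, $\Reg(\cP(\R^N))\ge\alpha/36$ for all $K$ and $M$.
\item[(b)] There are $c_1,C_1>0$, depending only on $L$ and $\alpha$, such that
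\[
c_1\,\frac{K^{-1/\max(2,L-1)}}{\log^2K}\ \le\ \Reg(\cP_L)\ \le\ C_1\,n^{-1/\max(2,L-1)}\log^{3/2}n.
\]
The upper bound holds for all $N$ and is achieved by Algorithm~\ref{alg}. The lower bound holds for $K\ge C_1$, provided, when $L\ge4$, that $N\ge C_1K^{1/(L-1)}$.
\end{enumerate}
\end{corollary}

The bounds in (b) match up to logarithms when $M\ge K/2$. Part (a) shows that the convergence in Theorem~\ref{thm:capacity}(b) cannot be made uniform once groups have two members.

\begin{remark}[Random-effects models]
Suppose the treated outcomes of a group are i.i.d.\ from a random member of a stochastically ordered family, as in Theorem~\ref{thm:gain}(b). The proof of~\eqref{eq:chain} applies equally to the latent distribution functions, which have width one. Together with~\eqref{eq:dkw} below, it gives $\Delta_n\le2C_0\lambda_n+4/\sqrt N$.
\end{remark}

\section{Extensions}\label{sec:ext}

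\paragraph{The distribution of individual effects.}
The event on which~\eqref{eq:simul} is proved involves only the variables $Z_k(1)$. The bound therefore holds simultaneously over $\delta\in\R$ when the control outcomes are replaced by $Y(0)+\delta$. Taking unit weights gives a lower confidence band for the share of control individuals whose effect exceeds $\delta$.

\paragraph{Scores.}
As in \citet{lr}, outcomes may be replaced by a fixed score $s(x,y)$ that is nondecreasing in $y$. An increase in the score implies an increase in the outcome, so FDR control is preserved.

\paragraph{Selection among treated individuals.}
Negating the outcomes and exchanging the arms gives the corresponding results for selecting treated individuals who benefited.

\section{Discussion}\label{sec:disc}

A cluster-randomized trial can reveal more about individual effects than its unit-level distributions do. Matching whole groups recovers this information. For symmetric groups, the number of groups required depends on how many outcome distributions can cross one another.

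These are results about statistical limits, and our constants are conservative. Algorithm~\ref{alg} selects nothing unless $5\lambda_n\le\alpha$, so the procedures of \citet{lr} remain preferable in small trials. For a general class, the necessary and sufficient numbers of groups in Theorem~\ref{thm:width} differ by a factor $\eps^{-2}$ and by logarithms. We have also not determined the optimal expected power when gambles are allowed, or the capacity for selecting from both arms at once.

\appendix
\section*{Appendix}
\section{Technical proofs}

\subsection{Preliminary lemmas}

We identify the space of $W$ with a Borel subset of $[0,1]$. For $\pi\in\Pi$, let $\eta_i=\PP_\pi(Y_i(1)>Y_i(0)\mid Z(0))$. An optimal rule under $\pi$ thresholds the $\eta_i$, with randomization at the threshold. Hence
\begin{equation}\label{eq:np}
B_\pi(q)=\min_{0\le t\le1}\{tq+a_\pi(t)\},\qquad a_\pi(t)=\E\Big[\frac1N\sum_i(\eta_i-t)_+\Big].
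\end{equation}

\begin{lemma}\label{lem:minimax}
The minimum in~\eqref{eq:game} is attained, $B$ is concave and $1$-Lipschitz, and $B(q)=\sup_\phi\min_\pi b(\phi,\pi)$, where $\phi$ ranges over the rules of rate $q$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be bounded and measurable, and let $O$ be open. On the couplings of $\mu_0$ and $\mu_1$,
\begin{equation}\label{eq:lsc}
\pi\mapsto\int f(z)\One{(z,z')\in O}\,d\pi\quad\text{is weakly lower semicontinuous.}
\end{equation}
For continuous $f$ this is the portmanteau theorem. In general, approximate $f$ in $L^1(\mu_0)$ by bounded continuous nonnegative functions. The error is uniform in $\pi$ because the first marginal is fixed.

Thus $b$ is affine in each argument and lower semicontinuous on the convex, weakly compact set $\Pi$. The rules of rate $q$ form a convex set. Under these conditions, the theorem of \citet{fan} gives $\min_\pi\sup_\phi b=\sup_\phi\min_\pi b$, with the minima attained. Concavity and the Lipschitz property follow from~\eqref{eq:np}.
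\end{proof}

Since $B_\pi(q)$ is convex in $\pi$, under Assumption~\ref{a:sym} a minimizer can be averaged over permutations of the individuals and remains a minimizer.

\begin{lemma}\label{lem:converse}
Let the groups be i.i.d.\ from $\pi$, and let $q>0$ and $t\in[0,1]$. A procedure with $\FDR\le\alpha$ satisfies
\[
\{q-tq-a_\pi(t)\}\,\PP(\hat q\ge q)\le\alpha q+M^{-1/2}.
\]
\end{lemma}

\begin{proof}
Condition on the observations and on the randomness of the procedure. By independence, individual $(j,i)$ benefits with probability $\eta_{j,i}=\eta_i(Z_{K+j}(0))$. Put $\hat a=(MN)^{-1}\sum_{j,i}(\eta_{j,i}-t)_+$. Since $\eta\le t+(\eta-t)_+$, the conditional mean of the FDP is at least $1-t-\hat a/q$ on $\{\hat q\ge q\}$. Therefore
\[
\alpha q\ge\E\big[\One{\hat q\ge q}(q-tq-\hat a)\big]\ge\{q-tq-a_\pi(t)\}\PP(\hat q\ge q)-\E|\hat a-a_\pi(t)|.
\]
The last expectation is at most $M^{-1/2}$, as $\hat a$ is an average of $M$ i.i.d.\ variables in $[0,1]$.
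\end{proof}

For a matching cost and a rule $\phi$, let $T(\phi)=\inf\E\,c(\phi(Z),Z,Z')$, the infimum being over all couplings of $Z\sim\mu_0$ and $Z'\sim\mu_1$.

\begin{lemma}\label{lem:power}
Under Assumption~\ref{a:iid}, suppose a rule of rate $q$ has $T(\phi)\ge(1-\alpha)q+\Delta_n+8\lambda_n$. Then Algorithm~\ref{alg} has $\hat q\ge q-2\lambda_n$ with probability at least $1-3/n$.
\end{lemma}

\begin{proof}
Let $\hat\phi_j=\phi(Z_{K+j}(0))$. Drawing a control group and a treated group from an optimal $\Gamma$ produces, unconditionally, a coupling of $\mu_0$ and $\mu_1$. Hence $\E\hat T(\hat\phi)\ge T(\phi)$.

Changing one control or treated group changes $\hat T(\hat\phi)$ by at most $1/M$ or $1/K$, respectively. Changing one of the $2n$ groups in $\hat D$ changes it by at most $1/n$. By the bounded differences inequality, each of
\[
\hat T(\hat\phi)\ge T(\phi)-\lambda_n,\qquad \hat D\le\Delta_n+\lambda_n,\qquad \big||\hat\phi|-q\big|\le\lambda_n
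\]
fails with probability at most $1/n$. When all three hold, $\hat\phi$ is feasible in Step 2, so $\hat q\ge|\hat\phi|-1/(MN)\ge q-2\lambda_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unit}}

(a) Suppose $\cR\ne\varnothing$, and let $I$ be the largest $I_j$ among the groups containing a selection. Then $\hat q\le\hat F_0(I)$, where $\hat F_0$ is the pooled empirical law of the control outcomes. Also $\hat F_1(I)\le\alpha\hat q$ by~\eqref{eq:lr}. By the Glivenko--Cantelli theorem, uniformly in $\theta$,
\[
(1-\theta)\hat q+A(\theta)\ge(1-\theta)\hat q+\theta\hat F_0(I)-\hat F_1(I)-o_P(1)\ge(1-\alpha)\hat q-o_P(1).
\]
Thus $B_\unit(\hat q)\ge(1-\alpha)\hat q-o_P(1)$, and the claim follows from the continuity of $B_\unit$.

(b) Let $\theta$ attain the minimum in $B_\unit(q)$, and put $A=A(\theta)\le\theta$. For $U$ uniform on $(0,1)$, set
\[
V_1=F_1^{-1}((U-A)\bmod1),\qquad
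V_0=\begin{cases}F_0^{-1}(U/\theta),&U<\theta,\\ F_0^{-1}((U-\theta)/(1-\theta)),&U>\theta.\end{cases}
\]
Then $V_a\sim F_a$, and $\{U<\theta\}$ is independent of $V_0$. On $\{A<U<\theta\}$ we have $F_1(V_0)\ge\theta F_0(V_0)-A\ge U-A$, so $V_1\le V_0$. Hence
\[
\PP(V_1>V_0\mid V_0)\le1-\theta+\PP(U\le A\mid V_0).
\]
Draw $Y(0)\sim\mu_0$, and draw the $Y_i(1)$ conditionally independently from the law of $V_1$ given $V_0=Y_i(0)$. The resulting law $\pi$ has $a_\pi(1-\theta)\le A$. The procedure sees data with the same distribution as under $(\mu_0,\mu_1)$. Lemma~\ref{lem:converse} now gives $\limsup\PP(\hat q\ge q)\le\alpha q/(q-B_\unit(q))<1$. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}}

(a) Apply Lemma~\ref{lem:converse} to $\pi$ and $t$ with $tq+a_\pi(t)=B(q)$, and note that $B(q)<(1-\alpha)q$.

(b) For an integer $r\ge1$, let $Q_r(y)$ be $\lfloor ry\rfloor$ truncated to $[-r^2,r^2]$. Say that $w$ and $w'$ share a cell if $\lfloor rw\rfloor=\lfloor rw'\rfloor$. Define
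\[
c_r(\phi,z,z')=\begin{cases}N^{-1}\sum_i\phi_i\One{Q_r(y_i')>Q_r(y_i)},&\text{if $w,w'$ share a cell},\\ |\phi|,&\text{otherwise.}\end{cases}
\]
Let $d_r(z,z')$ be zero if the cells and all rounded outcomes agree, and one otherwise. These functions satisfy~\eqref{eq:cost}. We run Algorithm~\ref{alg} with this cost and $r=\lceil\log n\rceil$. It controls the FDR by Theorem~\ref{thm:match}(a), which is proved independently below.

Here $\hat D$ is the total variation distance between two histograms with at most $S_r=(r+1)(2r^2+1)^N$ bins. Hence $\Delta_n\le\sqrt{S_r/n}\to0$.

Write $T_r$ for the corresponding $T$. We claim that $\liminf_rT_r(\phi)\ge\min_\pi b(\phi,\pi)$ for every rule $\phi$. Take couplings $\pi_r$ whose costs are within $1/r$ of $T_r(\phi)$. Since $W$ has the same law in both arms, the part of $\pi_r$ on which the cells differ has two marginals that give equal mass to each cell. We recouple this part within cells. The cost does not increase, because $c_r\le|\phi|$. We may therefore assume $|W-W'|\le1/r$ under $\pi_r$.

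Pass to a subsequence that attains the lower limit and converges weakly. Its limit $\pi$ has $W=W'$, so it belongs to $\Pi$. Let $O_s=\{(v,v'):v'>v+1/s,\ |v|,|v'|<s\}$. For $r\ge s$, membership of $(v,v')$ in $O_s$ implies $Q_r(v')>Q_r(v)$. By~\eqref{eq:lsc},
\[
\liminf_rT_r(\phi)\ge\E_\pi\Big[\frac1N\sum_i\phi_i(Z(0))\One{(Y_i(0),Y_i(1))\in O_s}\Big].
\]
The right side increases to $b(\phi,\pi)$ as $s\to\infty$, proving the claim.

If $\gamma>0$, concavity gives $B(q)>(1-\alpha)q$ for every $q\in(0,q^*)$. By Lemma~\ref{lem:minimax}, some rule of rate $q$ has $\min_\pi b(\phi,\pi)>(1-\alpha)q$. Lemma~\ref{lem:power} applies to this rule for all large $n$. Letting $q$ increase to $q^*$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}

(a) For every $\pi$, $\theta$ and $t$,
\[
a_\pi(1-\theta)\ge\E\Big[\frac1N\sum_i(\eta_i-1+\theta)\One{Y_i(0)\le t}\Big]\ge F_0(t)-F_1(t)-(1-\theta)F_0(t).
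\]
Thus $a_\pi(1-\theta)\ge A(\theta)$, and~\eqref{eq:np} gives $B\ge B_\unit$. Under $\pi=\mu_0\otimes\mu_1$ we have $\eta_i=1-F_1(Y_i(0))$, so
\[
B(q)\le B_\pi(q)=\int_0^q\{1-F_1(F_0^{-1}(u))\}\,du=B_\ind(q).
\]
Next let the control outcomes be i.i.d.\ from $F_0$, and let all treated outcomes in a group equal one draw $V\sim F_1$. Integrating the bound $\PP(\|F_{Y(0)}-F_0\|_\infty>x)\le2e^{-2Nx^2}$ of \citet{massart} gives
\begin{equation}\label{eq:dkw}
\E\|F_{Y(0)}-F_0\|_\infty\le2/\sqrt N.
\end{equation}
The rule that selects the lowest fraction $q$ of each group has benefit $\E\min\{q,F_{Y(0)}(V-)\}$. Under every coupling, this is at least $B_\ind(q)-2/\sqrt N$.

(b) If $\delta\le0$, then $F_1\ge F_0$, so $A(1)=0$ and $q_\unit=0$. For general $\delta$, fix $t\in\R$ and $x\in(0,1)$, and let
\[
P_0=\PP(F_{Y(0)}(t)\ge x),\qquad P_1=\PP(F_{Y(1)}(t)>\alpha x/2).
\]
Select the $r=\lceil xN\rceil$ lowest individuals of each group with $F_{Y(0)}(t)\ge x$. This rule has rate $q=rP_0/N$. A selected individual who does not benefit has a treated outcome at most $t$. Hence $q-b(\phi,\pi)\le\alpha xP_0/2+rP_1/N$ for every $\pi$. It follows that $\gamma>0$ if $P_1<\alpha P_0/2$.

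As $N\to\infty$, $F_{Y(a)}(t)$ converges almost surely to $p_a=\Phi((t-a\delta-\sqrt{\rho_a}G)/\sqrt{1-\rho_a})$. It therefore suffices to find $t$ and $x$ with
\[
\PP(p_1\ge\alpha x/2)<(\alpha/2)\,\PP(p_0>x).
\]
If $\rho_0>\rho_1$, take $x=1/2$ and $t=-u\sqrt{\rho_0}$. Then $\PP(p_0>x)=\Phi(-u)$, while the left side is $\PP(\sqrt{\rho_1}G\le-u\sqrt{\rho_0}+O(1))=o(\Phi(-u))$ as $u\to\infty$.

If $\rho_0<\rho_1$, take $t=-u$ and $x=\Phi(-u/\sqrt{1-\rho_0})/2$. Then $\PP(p_0>x)\ge1/2$, while $p_1/x\to0$ for every value of $G$. In either case a large $u$ suffices.

(c) Put $\theta_0=u_1/u_0$. Here $A(\theta)=(\theta u_0-u_1)_+$, so $B_\unit(q)=(1-\theta_0)q$ for $q\le u_0$. Given a coupling as in the statement, place the control zeros uniformly in the group, and the treated zeros uniformly among them. Then $\eta_i=(1-\theta_0)\One{Y_i(0)=0}$, which gives $B(q)=B_\unit(q)$.

Conversely, suppose $B_\pi(q)=(1-\theta_0)q$ for some $q\in(0,u_0)$. The mean of $\eta_i$ over control zeros is at least $1-\theta_0$, with equality only if nobody is harmed. Its mean over the best proportion $q/u_0<1$ of them is $1-\theta_0$. Hence nobody is harmed, and $\eta_i=1-\theta_0$ at every control zero. This gives $U_1\le U_0$ and $\E[U_1\mid U_0]=\theta_0U_0$. The last assertion follows because such a coupling forces $\mathrm{Var}(U_1)\ge\theta_0^2\,\mathrm{Var}(U_0)$. \qed

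\subsection{Proof of Theorem~\ref{thm:match}}

(a) Let $D^*=D([K+M]\setminus[K],[K])$, which is not observed. Use an optimal coupling for $D^*$ in the definition of $\hat T$. The two inequalities in~\eqref{eq:cost} give
\[
\hat T(\phi)\le\hat b(\phi)+D^*\qquad\text{for all }\phi.
\]
It remains to compare $D^*$ with $\hat D$. Condition on the multiset of all $K+M$ variables $Z_k(1)$, so that their order is uniformly random. Let $\bar D$ be the conditional mean of $\hat D$.

Reveal the first $2n$ entries one at a time. The continuations following two possible values of an entry can be coupled by a transposition, which changes $\hat D$ by at most $2/n$. Each increment of the Doob martingale therefore has conditional range at most $2/n$. Hoeffding's lemma yields
\begin{equation}\label{eq:mgf}
\E e^{s(\hat D-\bar D)}\le e^{s^2/n},\qquad s\in\R.
\end{equation}
Let $I$ and $J$ be independent uniformly random $n$-subsets of the control and treated indices. Then $D(I,J)$ has the same law as $\hat D$. Averaging its optimal coupling over $(I,J)$ gives a coupling that is admissible for $D^*$, so $D^*\le\E_{I,J}D(I,J)$. By Jensen's inequality, \eqref{eq:mgf} also holds for $D^*$ when $s\ge0$. The Cauchy--Schwarz inequality gives $\E e^{s(D^*-\hat D)}\le e^{4s^2/n}$ for $s\ge0$. Consequently,
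\[
\PP(D^*>\hat D+4\lambda_n)\le e^{-n\lambda_n^2}=1/n,
\]
which proves~\eqref{eq:simul}.

Since $\hat T(\phi)\le|\phi|$, Step 2 is infeasible if $\alpha<1/n$. So suppose $\alpha\ge1/n$. If $r\ge1$, the mean of the FDP over the draw in Step 3 is $1-\hat b(\phi)/|\phi|$. On the event~\eqref{eq:simul}, feasibility gives $\hat b(\phi)\ge(1-\alpha)|\phi|+\lambda_n$, so this mean is at most $\alpha-1/n$. Thus $\FDR\le(\alpha-1/n)+1/n=\alpha$.

(b) Put $\kappa=\Delta_n+9\lambda_n$. The bound is trivial if $\kappa\ge\gamma$. Otherwise let $q_0$ attain the maximum defining $\gamma$, and set $q=(1-\kappa/\gamma)q^*+(\kappa/\gamma)q_0$. Then $q\ge q^*-\kappa/\gamma$, and concavity gives $B(q)\ge(1-\alpha)q+\kappa$.

By Lemma~\ref{lem:minimax}, some rule $\phi$ of rate $q$ has $\min_\pi b(\phi,\pi)\ge B(q)-\lambda_n$. The set $\Pi$ is invariant under permutations of the individuals. Averaging over these permutations, we may assume that $\phi$ is equivariant.

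Given any coupling $(Y,Y')$ of $\mu_0$ and $\mu_1$, rearrange $Y'$ to attain $c(\phi(Y),Y,Y')$. Then apply one independent uniform permutation to both vectors. By Assumption~\ref{a:sym}, the resulting law $\pi$ belongs to $\Pi$. By equivariance,
\begin{equation}\label{eq:sym}
b(\phi,\pi)=\E\,c(\phi(Y),Y,Y').
\end{equation}
Hence $T(\phi)\ge B(q)-\lambda_n$, and Lemma~\ref{lem:power} applies. It gives
\[
\E(q^*-\hat q)_+\le\kappa/\gamma+2\lambda_n+3/n\le(\Delta_n+14\lambda_n)/\gamma.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:width}}

\paragraph{Upper bound.}
Let $\Psi$ be the set of functions $\psi:\cS\to[0,1]$ with $\psi(y)-\psi(y')\le d(y,y')$ for all $y,y'$. Write $Y_k$ for $Y_k(1)$. Linear programming duality gives
\[
\hat D=\max_{\psi\in\Psi}\frac1n\sum_{k=1}^n\{\psi(Y_k)-\psi(Y_{n+k})\}.
\]
Indeed, dual variables with $u_k-v_l\le d(Y_k,Y_l)$ can be replaced by $\psi(y)=\min_l\{v_l+d(y,Y_l)\}$ without decreasing the objective. By the triangle inequality, this function lies in $\Psi$ after a constant is added. Symmetrization then bounds $\Delta_n$ by twice the expected Rademacher average of $\Psi$ on $Y_1,\dots,Y_n$.

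To cover $\Psi$, we use the following theorem of \citet{cl}: \emph{every finite directed graph has an independent set from which every vertex can be reached by a directed path of length at most two.}

Fix $u\in(0,1]$. Draw an arc from $y$ to $y'$ on the sample when $d(y,y')<u$. Independent sets are $u$-antichains, so they have at most $\omega(u)$ members. Given $\psi\in\Psi$, divide the sample into the bands $\{lu\le\psi<(l+1)u\}$, of which there are at most $2/u$. Apply the theorem within band $l$ to obtain a set $J_l$, and define
\[
\tilde\psi(y')=\max_l\max_{y\in J_l}\{lu-d(y,y')\}.
\]
Each term is at most $\psi(y)-d(y,y')\le\psi(y')$. If $y'$ lies in band $l$, then some $y\in J_l$ has $d(y,y')<2u$, so $\tilde\psi(y')\ge\psi(y')-3u$. The function $\tilde\psi$ is determined by the sets $J_l$. Hence the covering numbers of $\Psi$ in the supremum norm on the sample satisfy
\[
\log\mathcal N(3u)\le2\,\omega(u)\log(n+1)/u.
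\]
For every $v>0$, Dudley's entropy integral bounds the Rademacher average by $4v+12n^{-1/2}\int_v^1\sqrt{\log\mathcal N(x)}\,dx$ \citep{sst}. Taking $v=3\eps$ proves~\eqref{eq:chain}, the case $\eps>1/3$ being trivial. The integral in~\eqref{eq:chain} is at most $2\sqrt{\omega(\eps)}$. Theorem~\ref{thm:match}(b) gives the rest of (a), after enlarging $C_0$.

\paragraph{A lemma for the lower bounds.}
By~\eqref{eq:sym} with unit weights, $B(1)$ is the minimum of $\E\,d(Y,Y')$ over the couplings of $\mu_0$ and $\mu_1$. Also, $\FDP\ge\hat q-\hat b(\mathbf1)$ always holds. Taking expectations under a law that attains $B(1)$ shows that every valid procedure satisfies
\begin{equation}\label{eq:short}
\E(1-\hat q)\ge1-\alpha-B(1).
\end{equation}
From now on, a vector used as a value of $\mu_a$ is understood to be put in uniformly random order. For an integer $m\ge1$, let $\tau=1/\cosh(1/m)$, so that $1-\tau\ge1/(3m^2)$.

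\begin{lemma}\label{lem:fuzzy}
Consider pairs $(\mu_0,\mu_1^\theta)\in\cP$, indexed by $\theta\in[-1,1]^S$, all with $\gamma\ge\alpha/3$. Suppose that $\mu_1^\theta$ puts masses $\beta(1\pm\theta_s)/(2S)$ on vectors $y_s^\pm$, $s\in[S]$, and that its remaining part, of mass $1-\beta$, does not depend on $\theta$. Suppose also that
\begin{enumerate}
\item[(i)] $B(1)\le1-\alpha-g$ whenever $|\theta_s|\le\tau$ for all $s$;
\item[(ii)] $B(1)\ge1-\alpha$ whenever $\theta_s=1$ for at least $S/2$ indices.
\end{enumerate}
Then
\[
\Reg(\cP)\ge g-\frac{K^{m+1}}{S^m(m+1)!}-e^{-S/8}.
\]
\end{lemma}

\begin{proof}
Let $t_i=\tau\cos(i\pi/m)$ for $0\le i\le m$. By Lagrange interpolation, there are numbers $l_i$ such that $f(1)=\sum_il_if(t_i)$ for every polynomial $f$ of degree at most $m$. They sum to one, and $l_i$ has sign $(-1)^i$. Taking $f(t)$ to be the Chebyshev polynomial of degree $m$ evaluated at $t/\tau$ gives $\sum_i|l_i|=\cosh1$. Thus the probability measures
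\[
\nu_0\propto\sum_i(l_i)_+\delta_{t_i},\qquad \nu_1\propto\delta_1+\sum_i(-l_i)_+\delta_{t_i}
\]
have the same first $m$ moments, and $\nu_1(\{1\})=2/(1+\cosh1)>3/4$.

Draw the $\theta_s$ independently from $\nu_0$, or independently from $\nu_1$. The pair indices $s$ of the treated groups have a law that does not depend on $\theta$. Given these indices, the probability of any pattern of signs is a product of polynomials in the $\theta_s$. The degree in $\theta_s$ is the number of groups with index $s$. The two mixture laws of the data therefore agree on the event that no index occurs more than $m$ times. Their total variation distance is at most $S\binom K{m+1}S^{-m-1}$.

Under the first mixture, $\E(1-\hat q)\ge g$ by (i) and~\eqref{eq:short}. Under the second, (ii) and Hoeffding's inequality give $q^*=1$ with probability at least $1-e^{-S/8}$. Since $0\le1-\hat q\le1$, the claim follows.
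\end{proof}

\paragraph{Lower bounds.}
Let $y_s^\pm$, $s\in[S]$, form an $\eps$-antichain in $\cS$. Take $\beta=1$ and $g=\alpha\eps(1-\tau)/4$. The control law puts mass $\alpha(1-\tau)/(2S)$ on each $y_s^-$. It puts mass $1-\alpha-g$ on a constant vector below all entries of the antichain, and the remaining mass on a constant vector above them all. Members of the low groups always benefit, and members of the high groups never do. Selecting the low groups shows that $\gamma\ge\alpha(1-\alpha-g)\ge\alpha/3$.

If all $|\theta_s|\le\tau$, the treated mass at $y_s^-$ is at least the control mass there. These control groups can be coupled to identical treated vectors, which gives (i). If $\theta_s=1$, then $y_s^-$ never occurs under treatment. At least a fraction $\eps$ of such a control group must then benefit. With $S/2$ such indices, this adds at least $g$ to the total benefit, which gives (ii).

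For (c), apply Lemma~\ref{lem:fuzzy} with $m=1$. For (b), take $S=K$ and $m=\lceil\log K\rceil$. Then $g\ge\alpha\eps/(12m^2)$ with $\eps\ge1/K$, while both error terms decrease faster than any power of $K$. The final assertion of the theorem follows from (a) and (c). \qed

\subsection{Proof of Corollary~\ref{cor:ordinal}}

(a) For $N=1$ the width is one, and we let $\eps\to0$ in Theorem~\ref{thm:width}(a). For $N\ge2$, consider the vectors with $\lfloor N/2\rfloor$ entries equal to $-v$ and the others equal to $v$, for $v>0$. They form an infinite $\frac13$-antichain. Let $S\to\infty$ in Theorem~\ref{thm:width}(c).

(b) Put $p=L-1$, and represent $y\in[L]^N$ by $x=(F_y(1),\dots,F_y(p))$. Then $d(x,x')=\max_l(x_l-x_l')_+$.

\paragraph{Upper bound.}
Suppose the first $p-1$ coordinates of two vectors lie in the same half-open cube of side $u$. If $x$ is the one with the smaller last coordinate and $x'$ is the other, then $d(x,x')<u$. Hence $\omega(u)\le(2/u)^{p-1}$. Apply~\eqref{eq:chain} with $\eps=n^{-1/\max(2,p)}$, and then Theorem~\ref{thm:match}(b).

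\paragraph{Lower bound for $L\le3$.}
Let all outcomes in a group be equal. They equal $1$ with probability $1-\alpha/2$ under control and with probability $v$ under treatment, and otherwise equal $2$. Then $B(1)=(1-\alpha/2-v)_+$. For $v=\alpha/2$ we have $q^*=1$ and $\gamma\ge\alpha(1-\alpha)/2\ge\alpha/3$. Denote expectation under this law by $\E$.

Let $\Lambda$ be the likelihood ratio of the data under $v=\alpha/2+g$, where $g=\alpha/\sqrt{K\log K}$. It is a product of $K$ independent factors $1+\xi_k$, with $\E\xi_k=0$ and $|\xi_k|\le2g/\alpha$. For $r=\log K$, Hoeffding's lemma gives $\E\Lambda^r\le\exp(2Kr^2g^2/\alpha^2)=e^{2r}$. By~\eqref{eq:short} and H\"older's inequality,
\[
g\le\E[\Lambda(1-\hat q)]\le e^2\{\E(1-\hat q)\}^{1-1/r}.
\]
Since $g^{1/(r-1)}$ is bounded below for large $K$, $\E(1-\hat q)$ is at least a constant multiple of $g$.

\paragraph{Lower bound for $L\ge4$.}
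Let $x^\circ\in\R^p$ have equally spaced coordinates from $1/4$ to $3/4$. Let $Q$ be the cube with center $x^\circ$ and half-side $1/(8p)\le1/24$. Every point of $Q\cap N^{-1}\mathbb Z^p$ has increasing coordinates, and so represents a group.

Let $e_1,e_2$ be the first two coordinate vectors. If $N\ge C_1K^{1/p}$, we can choose $h\in N^{-1}\mathbb Z$ of order $K^{-1/p}$, with $0<h\le1/24$, and lattice points $x^1,\dots,x^K$ at mutual supremum distance at least $2Lh$, such that
\[
x^s,\qquad y_s^+=x^s+he_1,\qquad y_s^-=x^s+he_2
\]
all lie in $Q$. Take $S=K$, $m=\lceil\log K\rceil$, $\beta=\alpha/\{1-h(1-\tau)/4\}$ and $g=\beta-\alpha=\beta h(1-\tau)/4$.

The treated law is as in Lemma~\ref{lem:fuzzy}, with its remaining mass at $x=\mathbf0$, the group whose outcomes all equal $L$. The control law puts mass $1-\beta$ at $x=\mathbf1$, the group whose outcomes all equal $1$. It puts mass $\beta(1-\tau)/(2K)$ at each $y_s^-$ and mass $\beta(1+\tau)/(2K)$ at each $x^s$.

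A treated outcome equals $1$ with probability at most $\beta/3$, and $\beta\le1.02\alpha$. Selecting the control groups at $\mathbf1$ therefore gives $\gamma\ge\alpha(1-\beta)-\beta/3\ge\alpha/3$.

If all $|\theta_s|\le\tau$, couple $\mathbf1$ to $\mathbf0$, each $y_s^-$ to itself, and $x^s$ to the remaining treated mass at $y_s^\pm$. Since $d(x^s,y_s^\pm)=0$, the cost is $1-\beta=1-\alpha-g$. This is condition (i).

For condition (ii), let $\ell(x)=L^{-1}\sum_lx_l$. The maximum of $L$ numbers exceeds their mean by at least $1/L$ times their range. Applied to $0$ and the coordinates of $x-x'$, this gives
\begin{equation}\label{eq:gap}
d(x,x')\ge\ell(x-x')+\|x-x'\|_\infty/L.
\end{equation}
Set $\psi(\mathbf1)=1$ and $\psi(\mathbf0)=0$. For $x\in\{x^s,y_s^+,y_s^-\}$, set
\[
\psi(x)=\tfrac12+\ell(x^s-x^\circ)+h\One{x=y_s^-,\ \theta_s=1}\in[\tfrac13,\tfrac23].
\]
We check that $\psi(x)-\psi(x')\le d(x,x')$ for every control value $x$ and treated value $x'$.
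\begin{itemize}
\item If both have index $s$, the left side is positive only for $x=y_s^-$ and $x'=y_s^+$. It then equals $h=d(x,x')$.
\item If they have indices $s\ne s'$, then $d(x,x')\ge d(x^s,x^{s'})-h\ge\ell(x^s-x^{s'})+h$ by~\eqref{eq:gap}.
\item The remaining cases follow from $d(\mathbf1,\mathbf0)=1$ and from $d(\mathbf1,x),d(x,\mathbf0)\ge2/3$ for $x\in Q$.
\end{itemize}
Both arms give mass $\beta/K$ to each index $s$. If at least half of the $\theta_s$ equal one, it follows that
\[
B(1)\ge\int\psi\,d\mu_0-\int\psi\,d\mu_1^\theta\ge1-\beta+\beta h(1-\tau)/4=1-\alpha.
\]
Lemma~\ref{lem:fuzzy} applies with $g\ge\alpha h/(12m^2)$, and its error terms are negligible for large $K$. This gives $\Reg(\cP_L)\ge c_1K^{-1/p}/\log^2K$. \qed

\end{document}
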